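# Budget-Constrained and Deadline-Driven Bandits with Unrestricted Delays and No Timestamps

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Budget-Constrained and Deadline-Driven Multi-Armed Bandit with Delay (BD-MAB) of Sawwan and Wu, a player spends a budget $B$ on $K$ arms. Rewards arrive late, do not reveal which pull caused them, and are lost after a deadline. We remove every constraint on the delay distributions. A single game has regret linear in $B$, even under the original constraints. We therefore let the game be played $N$ times and compete with the optimal adaptive policy that knows all distributions. This policy may change arms in every round, and it depends on entire delay distributions that the player sees only through a noisy convolution. We prove that regret $\tilde O(\sqrt{KNB}+KB)$ is nevertheless attainable. For fixed $K$, or for $N\ge KB$, this is optimal up to logarithmic factors. Its leading term is that of a classical bandit with no delay and no deadline. We also prove that the absence of timestamps necessarily costs a logarithmic factor. The main tool is a dimension-free leverage inequality for convolutions cut off by a deadline.**

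***Index Terms*—Budget, deadline, deconvolution, delayed feedback, minimax regret, multi-armed bandit.**

## I. Introduction

Many decisions are paid for now and rewarded later. An advertiser promoting a one-day sale spends a fixed budget on several ads. Purchases come in after random delays, and those that miss the end of the sale are worthless. The advertiser may learn which ad led to a purchase without learning which impression did.

Sawwan and Wu [1] introduced the BD-MAB problem to model such situations. They require a fraction $\kappa$ of the rewards to be instantaneous and at most a fraction $\gamma$ to be dead, and they place the deadline far beyond the depletion of the budget. They leave looser constraints on the delays as future work.

Without these constraints, there is no best arm. A slow and generous arm is right early in the game, and a quick and modest one is right near the deadline. With arbitrary delays, the better arm can change in every round. The player must therefore learn a distribution function for each arm. Yet no individual delay is ever observed, because rewards carry no timestamps. The player could isolate pulls to measure their delays, but only by departing from the schedules that earn well.

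We show that this deconvolution problem adds only logarithmic factors to the leading term of the regret. Our main contributions are as follows:

- We show that a single game has regret $\Omega(B)$, even under the constraints of [1] (Theorem 1). Hence the logarithmic bound stated in [1] cannot hold for its whole model. We turn to repeated games, such as successive sales.
- We prove regret $\tilde O(\sqrt{KNB}+KB)$ over $N$ games against the optimal adaptive policy (Theorem 2). Delays may be arm-dependent, reward-dependent and infinite. Costs are random and unknown, and the budget is enforced in every game. The deadline enters only through logarithms.
- We show that timestamps do have a value. For two arms and many games, the regret is $\Theta(\sqrt{NB})$ with them and $\Omega(\sqrt{NB}\log B)$ without them (Theorem 3).

These results are statistical. We analyze an explicit algorithm under every prior and obtain the worst-case guarantee by minimax duality. We do not claim computational efficiency.

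## II. Related Work

Ding *et al.* [2] study budgets with random costs and immediate rewards. Gael *et al.* [3] and Lancewicki *et al.* [4] study heavy-tailed and unrestricted delays, and Han [5] gives recent bounds for reward-dependent delays. Pike-Burke *et al.* [6] treat anonymous feedback under assumptions on the delay. In these works a late reward keeps its value, so there is a fixed best arm and the shape of the delay distribution need not be learned. Delays are combined with budgets in [7] for recommendation and in [8] for approximate Bayesian planning.

Two episodic models are closest to ours. Badanidiyuru *et al.* [9] consider mixed and delayed conversions in episodes of length $H$ and obtain regret $\tilde O(H^2\sqrt N)$. Their parameters may vary with the round, but their delays are parametric and no conversion is lost. Efroni *et al.* [10] learn from the total reward of each episode, which does cover arbitrary delays. With unit costs, their bound for known transitions gives $\tilde O(KB^2\sqrt N)$ here. Treating a game directly as a linear bandit [11] gives a leading term of $\tilde O(KB^{3/2}\sqrt N)$. Ours is smaller by a factor of $B\sqrt K$. Estimating delays from unmatched inputs and outputs is also a classical problem for infinite-server queues [12], where the input is not chosen to earn rewards.

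We borrow the posterior-sampling decomposition from [13], the passage from Bayesian to worst-case regret from [14], and the log-determinant potential from the linear bandit literature [11]. Splitting a running sum into dyadic scales is familiar from continual counting [15], and the energy identity for all-pass filters is classical. To our knowledge, Lemmas 1–3, which remove the dimension from the regression, are new.

## III. Background and Problem Formulation

### A. Environment and Constraints

Fix integers $2\le K\le B\le T$ and $w,N\ge1$. A game has rounds $0,\dots,T-1$ and budget $B$. A pull of arm $i$ draws a cost from an unknown law $c_i$ on $\{1/w,2/w,\dots,1\}$. Independently of the cost, it draws a reward and a delay
$$(r,d)\in[0,1]\times\{0,1,\dots,\infty\}$$
from an unknown and *arbitrary* joint law. Different pulls are independent. In $\tilde O$ notation we treat $w$ as a constant.

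### B. Phases of the Problem

- *Phase 1:* While the budget is positive and the deadline has not passed, the player pulls one arm per round and sees its cost. If the cost exceeds the remaining budget, the pull is void and the budget becomes zero. Otherwise the pull is *valid* and its cost is deducted.
- *Phase 2:* Once the budget is zero, the player only observes.
- *Phase 3:* After round $T-1$, all outstanding rewards are dead. They are neither collected nor observed.

The reward of a valid pull in round $t$ arrives at the end of round $t+d$. The player sees its value and its arm, but not $t$. The game is played $N$ times with the same laws and a fresh budget. The game of [1] is the case $N=1$.

### C. Expected Regret and Metrics

The *profile* of arm $i$ is $\theta_i(u)=\mathbb E[r\,\mathbb I\{d=u\}]$ for $0\le u<T$. It lies in $\Theta=\{\theta\ge0:\|\theta\|_1\le1\}$. Let $F_i(u)=\sum_{v\le u}\theta_i(v)$, and call $M=(\theta,c)$ the *instance*.

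Given the past, a valid pull of arm $i$ in round $t$ collects $F_i(T-1-t)$ on average. A known instance is therefore a Markov decision process whose state is the round and the remaining budget. A *policy* maps states to arms, and $V^\pi(M)$ is its expected reward in one game. Dynamic programming, with a fixed rule for ties, gives a policy $\pi(M)$ that is optimal among all adaptive strategies. We define
$$\mathit{Regret}(N)=N\,V^{\pi(M)}(M)-\mathbb E[\text{total reward collected}].$$

The *record* $\omega$ of a game is its sequence of arms and costs. The *pattern* $x_i\in\{0,1\}^T$ marks the valid pulls of arm $i$. Given the record of a policy, the expected reward arriving from arm $i$ in round $t$ is
$$(x_i*\theta_i)(t)=\sum_{s\le t}x_i(s)\,\theta_i(t-s),\qquad 0\le t<T.$$

TABLE I: Commonly Used Notation

| Variable | Description |
|---|---|
| $m=wB$ | Upper bound on the number of pulls in a game. |
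| $m_i(\omega)$ | Number of pulls of arm $i$ in $\omega$, valid or void. |
| $\lvert x\rvert$ | Number of pulls in the pattern $x$. |
| $P_{\pi,c}$ | Law of the record under policy $\pi$ and cost laws $c$. |
| $Pf$ | Mean of the function $f$ under the law $P$. |
| $L$ | $\lceil 8\ln(KwNT)\rceil$, which is at least $12$. |
| $C$ | A universal constant that may change between lines. |

## IV. The Solution of the Problem

Algorithm 1 is posterior sampling in epochs of doubling length. It replaces each arriving reward $r$ by a Bernoulli$(r)$ variable and keeps only the number of ones per arm and round. The law of the retained data then depends only on $M$.

**Algorithm 1** Budget-Constrained and Deadline-Driven Posterior Sampling (BD-PS)

```
Input: K, B, T, w, N, and a finitely supported prior on instances.
Initialization: For each arm, play 5000 w^2 L^4 games with that arm only.
for epoch p = 0, 1, 2, ... do
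    Compute the posterior given all retained data, and freeze it.
    for each of the next 2^p games do
        Draw a fresh instance M' from the frozen posterior.
        Play the policy pi(M').
(Stop as soon as N games have been played.)
```

If the costs were known, freezing would make the optimal pattern exchangeable with the patterns played in an epoch. We will show that, in *any* list of patterns, the value of a typical member can be predicted from the arrivals of the others. No pulls have to be set aside for measuring delays.

## V. Regret Analysis

We first determine what no algorithm can avoid (Theorem 1). We then study the deconvolution problem (Lemmas 1–3) and the unknown costs (Lemmas 4–6). Theorem 2 combines them.

**Theorem 1.** *Every algorithm has worst-case regret $\Omega(\sqrt{KNB}+B)$. For $N=1$, the regret is at least $B/12$ on an instance with unit costs in which every arm returns instantly with probability $1/2$.*

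*Proof.* Let all costs and rewards equal $1$. Every arm has delay $0$ with probability $1/2$. Otherwise its delay is $\lfloor B/2\rfloor$ for one uniformly chosen arm $i^*$, and infinite for the other arms. Always pulling $i^*$ is optimal. The first $\lfloor B/2\rfloor$ choices are independent of $i^*$, and each wrong one loses $1/2$. The regret is thus at least $\lfloor B/2\rfloor/4\ge B/12$.

With unit costs and zero delays, the problem is a classical bandit with $NB\ge K$ pulls. Its minimax regret is $\Omega(\sqrt{KNB})$ [16]. $\square$

For $K=2$ and $T=B^2$, the first instance satisfies the constraints of [1] with $\kappa=\gamma=1/2$ and gap $1/2$. Theorem 2 of [1] would give $O(\log B)$ on it, so that theorem cannot hold as stated. Its estimator counts pending rewards as dead, and its concentration step omits the resulting bias.

### A. Convolutions Cut Off by a Deadline

Let $S$ be the shift on $\mathbb R^T$, so that $(Sy)(t)=y(t-1)$ and $(Sy)(0)=0$. A *filter* is a polynomial in $S$. Filters commute. Their operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are at most the sum of their absolute coefficients. Unmarked norms are Euclidean or spectral.

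For a pattern $x$, put $X=|x|^{-1/2}\sum_s x(s)S^s$, with $X=0$ if $x=0$. Thus $x*\theta=\sqrt{|x|}\,X\theta$. For a list $D=(x^1,\dots,x^n)$ with $n\le N+1$, put
$$G_D=I+\sum_kX_k^\top X_k,\qquad \|z\|_D^2=z^\top G_Dz.$$
We write $D+x$ for the list with $x$ appended.

Let $J=\lceil\log_2T\rceil+1$, so that $2\le J\le L$. For $0\le j<J$, let
$$\alpha_j=2^{-j},\qquad \rho_j=1-\alpha_j,\qquad R_j=(I-\rho_jS)^{-1}.$$
Define the *leverage* of $x$ by
$$\ell_j(x,D)=\alpha_j\max_{z\neq0}\frac{(R_jXz)(T-1)^2}{\|z\|_D^2},\qquad \ell(x,D)=\sum_{j<J}\ell_j(x,D).$$
It cannot increase when $D$ is enlarged.

By commutativity, $\|Pz\|_D\le\|P\|\,\|z\|_D$ for every filter $P$. Since $y(t)=(S^{T-1-t}y)(T-1)$, it follows that
$$\|PR_jXz\|_\infty\le\|P\|\sqrt{\ell_j(x,D)/\alpha_j}\;\|z\|_D.\tag{1}$$

The next bound contains no power of the dimension $T$.

**Lemma 1.** *For every list $D$, we have $\sum_k\ell(x^k,D)\le L^2$.*

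*Proof.* Fix $j$ and omit it from $\rho_j$ and $R_j$. Consider the all-pass filter $U=(S-\rho I)R$. If $u=Ry$, then $y=u-\rho Su$ and $Uy=Su-\rho u$. Expanding the squares gives
$$\|y\|^2-\|Uy\|^2=(1-\rho^2)\big(\|u\|^2-\|Su\|^2\big)=(1-\rho^2)\,(Ry)(T-1)^2.\tag{2}$$
Let $G=G_D$ and $G'=I+U^\top(G-I)U$. As $U$ commutes with each $X_k$, (2) gives
$$z^\top(G-G')z=(1-\rho^2)\sum_k(RX_kz)(T-1)^2.$$
We use $\alpha_j\le1-\rho^2$, and then $1-\mu\le-\ln\mu$ for the eigenvalues $\mu$ of $G^{-1}G'$. This yields
$$\sum_k\ell_j(x^k,D)\le\operatorname{tr}\big(G^{-1}(G-G')\big)\le\ln\frac{\det G}{\det G'}.$$

By (2), $U$ is an isometry on the hyperplane $E=\{y:(Ry)(T-1)=0\}$. For $y\in E$ we have $y^\top G'y=(Uy)^\top G(Uy)$. So the restriction of the form $G'$ to $E$ has the same determinant as the restriction of $G$ to $UE$. Cauchy interlacing and $G'\succeq I$ give
$$\det G\le\|G\|\det(G|_{UE})=\|G\|\det(G'|_E)\le\|G\|\det G'.$$
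Finally, $\ln\|G\|\le\ln(1+(N+1)m)\le L$. Sum over $j$. $\square$

We measure errors in a Hilbert norm that gives equal weight to every time scale:
$$\|y\|_*^2=\sum_{j<J}\alpha_j\|R_jy\|^2,\qquad Q_D(\delta)=\sum_{j<J}\alpha_j\|R_j\delta\|_D^2=\|\delta\|_*^2+\sum_k\|X_k\delta\|_*^2.$$
Each coordinate vector $e_\tau$ satisfies $\alpha_j\|R_je_\tau\|^2\le1$. Hence $\|y\|_*^2\le L\|y\|_1^2$.

**Lemma 2.** *Let $\|\delta\|_1\le2$ and $\ell=\ell(x,D+x)$. Then*
$$\Big|\sum_t(x*\delta)(t)\Big|\le2\sqrt{|x|\,\ell\,Q_D(\delta)}+16L|x|\,\ell.$$

*Proof.* Assume $x\ne0$. Put $\rho_J=1$, so that $R_J=(I-S)^{-1}$ takes running sums. Let $\eta_j=\rho_{j+1}-\rho_j$. Applying the resolvent identity twice gives
$$R_{j+1}-R_j=\eta_jS\,(I+\eta_jSR_{j+1})\,R_j^2.$$
Here $\eta_j\|R_{j+1}\|\le1$. For $j<J-1$ this holds because $\eta_j=\alpha_{j+1}$, and for $j=J-1$ because $\eta_j\le1/T$. Also $\eta_j\le\alpha_j$ and $\eta_0=1/2$. We telescope and absorb $R_0=I$ into the first term, obtaining filters $P_j$ with
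$$R_J=\sum_{j<J}\alpha_jP_jR_j^2,\qquad\|P_j\|\le2.$$

Let $y=x*\delta$ and $W=\|R_Jy\|_\infty$. By (1) with $z=R_j\delta$ and the Cauchy–Schwarz inequality,
$$W^2\le4|x|\,\ell\,Q_{D+x}(\delta)=4\ell\,\big(|x|Q_D(\delta)+\|y\|_*^2\big).$$

The last term is controlled by $W$ itself. Indeed, $R_jy=(I-\alpha_jSR_j)R_Jy$, so $\|R_jy\|_\infty\le2W$. Moreover $\alpha_j\|R_jy\|_1\le\|y\|_1\le2|x|$. Thus $\|y\|_*^2\le4L|x|W$, and
$$W^2\le4|x|\,\ell\,Q_D(\delta)+16L|x|\,\ell\,W.$$
Solving for $W$ proves the claim. $\square$

**Lemma 3.** *Fix $D$ and $\theta\in\Theta$. Suppose each pull independently produces at most one unit arrival, at delay $u$ with probability $\theta(u)$. Let $Y_k\in\mathbb R^T$ count the arrivals caused by $x^k$. Discard empty patterns, and let*
$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\sum_k\|Y_k-x^k*\vartheta\|_*^2/|x^k|.$$
*Then, for every $v\ge0$,*
$$\Pr\big(Q_D(\hat\theta-\theta)>36L^2(1+v)\big)\le e^{-v}.$$

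*Proof.* Define the random linear functional
$$Z(\delta)=\sum_k|x^k|^{-1/2}\langle X_k\delta,\;Y_k-x^k*\theta\rangle_*,$$
and let $\|Z\|_\circ$ be its norm dual to $\sqrt{Q_D}$. For $\delta=\hat\theta-\theta$, first-order optimality gives $\sum_k\|X_k\delta\|_*^2\le Z(\delta)$. Thus $Q_D(\delta)\le4L+\|Z\|_\circ\sqrt{Q_D(\delta)}$, and so
$$Q_D(\hat\theta-\theta)\le8L+\|Z\|_\circ^2.\tag{3}$$

We next bound the effect of one arrival in round $\tau$. The only nonzero entries of $(I-\rho_jS^\top)R_je_\tau$ are:

- $-\rho_j$ at $\tau-1$, if $\tau>0$;
- $(1-\rho_j^2)\rho_j^{t-\tau}$ at each $t$ with $\tau\le t<T-1$;
- $\rho_j^{T-1-\tau}$ at $T-1$.

Its $\ell_1$ norm is at most $3$, so $|\langle y,R_je_\tau\rangle|\le3\|R_jy\|_\infty$ for all $y$. Take $y=X_kR_j\delta$, use (1), and sum over $j$ with weights $\alpha_j$. For every $\delta$ this gives
$$|\langle X_k\delta,e_\tau\rangle_*|\le3\sqrt{\ell(x^k,D)\,Q_D(\delta)}.$$

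So $Z$ is a centered sum of independent vectors in a Hilbert space, one for each pull. Before centering, a pull of $x^k$ contributes a vector of squared norm at most $9\ell(x^k,D)/|x^k|$. By Lemma 1, these bounds sum to at most $9L^2$. Hence $\mathbb E\|Z\|_\circ\le3L$. McDiarmid's inequality gives $\|Z\|_\circ\le3L(1+\sqrt{2v})$ with probability at least $1-e^{-v}$. Substitute this into (3). $\square$

### B. Unknown Costs

Unknown costs break exchangeability, because the optimal policy is correlated with the cost laws that generate the patterns. We restore it by using reference cost laws that depend only on the history.

Write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard inequalities $H^2\le\mathrm{KL}\le\chi^2$ and $H^2\le\|P-P'\|_1\le2H$. Since $a\le2b+2(\sqrt a-\sqrt b)^2$, every $f\ge0$ also satisfies
$$Pf\le2P'f+2\|f\|_\infty H^2(P,P').\tag{4}$$

At the start of epoch $p$, let $\nu_{p,i}$ be the number of observed costs of arm $i$, and let $\hat c_{p,i}$ be their empirical law. Each initialization game has at least $B$ pulls, so $\nu_{p,i}\ge5000wL^4m$. Define
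$$g_p(\omega)=\sum_i m_i(\omega)/\nu_{p,i},\qquad\beta=2500wL^3.$$
Then $\beta\|g_p\|_\infty\le1/20$.

Call $c$ *plausible at $p$* if
$$\Big(\sqrt{\hat c_{p,i}(v)}-\sqrt{c_i(v)}\Big)^2\le L/\nu_{p,i}\quad\text{for all }i,v.$$
Apply the Chernoff bound in its KL form, with a union bound over arms, cost values and sample sizes. The true $c$ is then plausible at all epochs, except with probability at most $2KwNTe^{-L}\le1/(2N)$.

The reference law $\tilde c_{p,i}$ is obtained from $\hat c_{p,i}$ by deleting all values of mass below $100L^3/\nu_{p,i}$ and renormalizing.

**Lemma 4.** *Let $c$ be plausible at $p$, let $\pi$ be any policy, and put $\tilde P=P_{\pi,\tilde c_p}$. Then*

(a) $H^2(\tilde P,P_{\pi,c})\le\beta\,\tilde Pg_p$;

(b) $\sum_\omega\min\{\tilde P(\omega),8P_{\pi,c}(\omega)\}\ge1-e^{-L}$.

*Proof.* Fix an arm and drop the indices. The deleted mass is at most $100wL^3/\nu\le1/(10L)$. Every retained value has $\sqrt c\ge(1-\frac1{10L})\sqrt{\hat c}$. Hence the ratio $u=\tilde c/c$ satisfies
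$$u\le\big(1-\tfrac1{10L}\big)^{-3}\le1+1/L.$$
It follows that
$$\chi^2(\tilde c\,\|\,c)\le6H^2(\tilde c,c)\le12\big(\|\tilde c-\hat c\|_1+H^2(\hat c,c)\big)\le\beta/\nu.$$
The chain rule for KL divergence gives (a).

For $0\le u\le1+1/L$, Taylor's formula gives $u^{L+1}\le1+(L+1)(u-1)+2L^2(u-1)^2$. Thus
$$\mathbb E_{\tilde c}\,u^L\le1+2L^2\beta/\nu\le1+L/m.$$
A game has at most $m$ pulls, so the $L$-th moment of $\tilde P/P_{\pi,c}$ under $\tilde P$ is at most $e^L$. This ratio exceeds $8$ with $\tilde P$-probability at most $(e/8)^L\le e^{-L}$, which gives (b). $\square$

From now on $M$ is drawn from the prior. Let $\tilde P_p=P_{\pi(M),\tilde c_p}$, and let $D_p$ list the records of a completed epoch $p$.

**Lemma 5.** *Let $f(\omega,D)\ge0$ be defined for lists $D$ of at most $N+1$ records and entries $\omega$ of $D$. Suppose that $f$ ignores the order of $D$, does not increase when $D$ is enlarged, and satisfies $\sum_{\omega\in D}f(\omega,D)\le A$. Then*
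$$\mathbb E\sum_\omega\tilde P_p(\omega)\,f(\omega,D_p+\omega)\le9A/2^p.$$

*Proof.* Put $n=2^p$ and condition on the history before epoch $p$. Draw $M$ from the posterior, and then $\omega$ from $\tilde P_p$. Let $\bar P$ be the marginal law of $\omega$.

Given $M=(\theta,c)$ and $\omega$, the $n$ records of the epoch are independent. Their common law $P_M$ is the posterior average of $P_{\pi(M'),c}$ over $M'$. If $c$ is plausible, averaging Lemma 4(b) gives
$$\sum\min\{\bar P,8P_M\}\ge1-e^{-L}.$$

We may generate each record as follows. Independently of $(M,\omega)$, draw a candidate $\bar\omega\sim\bar P$ and mark it with probability $1/8$. Accept a marked candidate with probability $\min\{1,8P_M(\bar\omega)/\bar P(\bar\omega)\}$. The accepted mass is $\min\{\bar P/8,P_M\}\le P_M$. If nothing is accepted, draw the record from the remaining mass of $P_M$.

If all marked candidates are accepted, monotonicity lets us replace $D_p$ by the list $\bar D$ of marked candidates. The contrary event has overall probability at most $1/(2N)+ne^{-L}\le1/n$, and it contributes at most $A/n$.

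Given the number $h$ of marks, the entries of $\bar D+\omega$ are independent with law $\bar P$. So $f(\omega,\bar D+\omega)$ has conditional mean at most $A/(h+1)$. Since $h$ is binomial, $\mathbb E[1/(h+1)]\le8/n$. $\square$

**Lemma 6.** *The quantity $\Gamma_p=\tilde P_pg_p$ satisfies $\mathbb E\Gamma_p\le96K/2^p$.*

*Proof.* Apply Lemma 5 with $A=K$ and
$$f(\omega,D)=\sum_i\frac{m_i(\omega)}{\sum_{\omega'\in D}m_i(\omega')},$$
where $0/0=0$. The initialization supplies at least $m$ costs per arm, so $g_{p+1}(\omega)\le f(\omega,D_p+\omega)$. Hence $\mathbb E\tilde P_pg_{p+1}\le9K/2^p$.

If $c$ is plausible at $p$ and $p+1$, Lemma 4(a) gives $H^2(\tilde P_{p+1},\tilde P_p)\le2\beta(\Gamma_p+\Gamma_{p+1})$. Then, by (4),
$$\Gamma_{p+1}\le2\tilde P_pg_{p+1}+(\Gamma_p+\Gamma_{p+1})/5.$$
Otherwise we use $\Gamma_{p+1}\le1$. Taking expectations and rearranging,
$$\mathbb E\Gamma_{p+1}\le24K/2^p+\mathbb E\Gamma_p/4.$$
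Induction from $\Gamma_0\le1$ completes the proof. $\square$

### C. The Regret Bound

**Theorem 2.** *For every finitely supported prior, the regret of BD-PS averaged over that prior is at most*
$$C\Big(w^2L^2\sqrt{KNB\ln K}+w^3L^4KB\Big).\tag{5}$$
*Moreover, there is an algorithm, depending only on $K,B,T,w,N$, whose regret is at most (5) on every instance.*

*Proof.* Consider a game of epoch $p+1$ and put $n=2^p$. Given the history before this epoch, the true instance $M=(\theta,c)$ and the sample $M'=(\theta',c')$ are independent and identically distributed. Let $\pi=\pi(M)$. Exchanging $M$ and $M'$ gives $\mathbb EV^{\pi(M')}(M)=\mathbb EV^\pi(M')$. The regret of the game is therefore
$$\mathbb E\big[V^\pi(\theta,c)-V^\pi(\theta,c')\big]+\mathbb E\big[V^\pi(\theta,c')-V^\pi(\theta',c')\big].\tag{6}$$

Except with probability at most $1/N$, both $c$ and $c'$ are plausible at $p$ and $p+1$. The exception contributes at most $m/n$. We bound the two differences on the plausible event, writing $P'=P_{\pi,c'}$.

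*The cost term.* Let $V_t(b)$ be the optimal value under $M$ from round $t$ with budget $b$. For $b'\le b\le b'+1$,
$$0\le V_t(b)-V_t(b')\le w.$$
For the first inequality, the richer player imitates the poorer one. For the second, the poorer player imitates the richer one. It misses only the pulls whose cumulative cost lies in $(b',b]$, and there are at most $w$ of those.

Thus, for a pull of arm $i$ in state $(t,b)$, the function
$$v\mapsto\mathbb I\{v\le b\}\big(F_i(T-1-t)+V_{t+1}(b-v)\big)$$
of the cost $v$ varies by at most $w$. When $b<1$ this holds because its values lie in $[0,w]$.

Plausibility gives $\frac12\|c_i-c_i'\|_1\le2\sqrt{wL/\nu_{p+1,i}}$. Telescoping the Bellman equations along a record drawn from $P'$ gives
$$V^\pi(\theta,c)-V^\pi(\theta,c')\le2w\sqrt{wL}\;P'\!\sum_i\frac{m_i}{\sqrt{\nu_{p+1,i}}}\le2w\sqrt{wLm\,P'g_{p+1}}.$$
By (4) and Lemma 4(a), $P'g_{p+1}\le3\Gamma_{p+1}$. By Lemma 6, the cost term contributes at most $Cw^2\sqrt{LKB/n}$.

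*The profile term.* Put $\delta_i=\theta_i-\theta_i'$ and
$$W(\omega)=\sum_i\Big|\sum_t(x_i*\delta_i)(t)\Big|\le m.$$
By (4) and Lemma 4(a), the second difference in (6) is at most
$$P'W\le2\tilde P_pW+2m\beta\,\Gamma_p.$$
By Lemma 6, the last term has mean at most $Cw^2L^3KB/n$.

Let $D_{p,i}$ list the patterns of arm $i$ in epoch $p$, and define
$$f(\omega)=\sum_i\ell(x_i,D_{p,i}+x_i),\qquad Q=\max_iQ_{D_{p,i}}(\delta_i).$$
Lemma 2, the Cauchy–Schwarz inequality and $\sum_i|x_i|\le m$ give
$$W\le2\sqrt{mfQ}+16Lmf.$$
Lemmas 1 and 5 give $\mathbb E\tilde P_pf\le9KL^2/n$.

The policies of epoch $p$ ignore the arrivals of that epoch. Given $M$ and the records, Lemma 3 therefore applies to each arm. A union bound shows that its estimators satisfy
$$\mathbb E\max_iQ_{D_{p,i}}(\hat\theta_i-\theta_i)\le36L^2(2+\ln K).$$
The lists and the estimators are functions of the history, so the same bound holds with $\theta'$ in place of $\theta$. Hence $\mathbb EQ\le CL^2\ln K$. One more use of Cauchy–Schwarz gives
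$$\mathbb E\tilde P_pW\le C\Big(L^2\sqrt{mK\ln K/n}+L^3mK/n\Big).$$

*Summation.* Epoch $p+1$ has at most $2n$ games, and there are at most $L$ epochs. The initialization and epoch $0$ cost at most $(5000Kw^2L^4+1)m$. Adding all contributions gives (5).

*The worst case.* After rounding the rewards, there are finitely many deterministic strategies for the $N$ games. The averaged regret is bilinear in a mixture of these strategies and a finitely supported prior. The mixtures form a compact simplex. By the minimax theorem [17], which needs compactness on one side only,
$$\min_{\text{mixture}}\ \sup_{\text{prior}}\ \mathit{Regret}(N)=\sup_{\text{prior}}\ \min_{\text{mixture}}\ \mathit{Regret}(N).$$
BD-PS shows that the right side is at most (5). $\square$

Lemmas 1–3 make no assumption on how the patterns arise. The result therefore extends to other scheduling constraints, such as idle rounds, switching limits, or several resources with known consumption laws.

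**Corollary 1.** *Suppose that in each game the player selects one of finitely many plans. Each plan generates patterns with at most $m\le T$ pulls in total, from a known law that is independent of rewards and delays. Then regret*
$$C\big(L^2\sqrt{KNm\ln K}+L^4Km\big)$$
*against the best plan is attainable, whatever the number of plans. For $N\ge K$, some family of plans forces regret $\Omega(\sqrt{KNm}+Km)$.*

*Proof.* Omit the initialization, and let both $P'$ and $\tilde P_p$ be the law of the optimal plan. Lemma 5 then follows directly from exchangeability, and only the term $\tilde P_pW$ remains in the proof above.

For the lower bound, let plan $i$ pull arm $i$ exactly $m$ times, with zero delays. If one unknown arm pays $1$ and the others pay $0$, finding it takes $\Omega(K)$ games. The other term follows from [16]. $\square$

## VI. The Price of Missing Timestamps

We now show that the logarithmic factors in Theorem 2 cannot all be removed, and that the missing timestamps are the reason.

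**Theorem 3.** *Let $K=2$ and $w=1$, let $B=T\ge16$ be a power of two, and let $N\ge B^{11}$. If every arrival reveals the round of its pull, the minimax regret is $\Theta(\sqrt{NB})$. Without timestamps it is $\Omega(\sqrt{NB}\log B)$.*

*Proof with timestamps.* The lower bound is the classical one [16]. For the upper bound, run BD-PS without initialization and let the posterior use the timestamps. Policies are now fixed schedules. Consider epoch $p+1$, put $n=2^p$, and fix an arm. As in (6), this arm contributes at most
$$\mathbb E\sum_sx(s)\,\big|(F-F')(T-1-s)\big|\tag{7}$$
to the regret of a game, where $x$ is its pattern under $\pi(M)$.

Let $\nu(s)-1$ count its pulls in epoch $p$ made in rounds up to $s$. Each reveals an independent Bernoulli variable with mean $F(T-1-s)$. Comparing both $F$ and $F'$ with the empirical mean gives
$$\mathbb E\big[\nu(s)^2(F-F')(T-1-s)^4\big]\le C.$$

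The pattern $x$ is exchangeable with the $n$ patterns of epoch $p$. Sort the pulls of all $n+1$ patterns by round. For the $k$-th pull, at least $k-B$ pulls of other patterns occur no later. Therefore
$$\mathbb E\sum_sx(s)\,\nu(s)^{-2/3}\le\frac{B+3((n+1)B)^{1/3}}{n+1}.$$
By Hölder's inequality with exponents $4/3$ and $4$, (7) is at most $C(Bn^{-3/4}+\sqrt{B/n})$. The total is at most $C(BN^{1/4}+\sqrt{NB})\le C\sqrt{NB}$. Minimax duality applies as before. $\square$

*Proof without timestamps.* We perturb a geometric delay law at all scales at once.

*Step 1: the instances.* All rewards equal $1$. Let $q=1/T$. The base law gives probability $q(1-q)^d$ to each delay $d<T$ and the rest to $\infty$. Each of these outcomes has probability at least $1/(4T)$. Arm 2 has the base law, whose distribution function we call $F^0$.

Let $\lambda=\log_2T-2$. Consider all integer intervals $I\subseteq[T/2,T-1]$ whose length is one of the $\lambda$ numbers $1,2,4,\dots,T/8$. Define $\psi_v=(\mathbb I\{v\in I\}/\sqrt{|I|})_I$, so that $\|\psi_v\|^2\le\lambda$. Let $\zeta$ be a standard Gaussian vector conditioned on $\|\zeta\|\le T$. By Markov's inequality, the conditioning removes probability at most $\lambda/(2T)\le1/16$.

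For a small constant $\varepsilon>0$, arm 1 has distribution function $F^0+\Delta_\zeta$ on $\{0,\dots,T-1\}$, where
$$\Delta_\zeta(v)=\varepsilon\sqrt{\lambda/(NT)}\;\langle\zeta,\psi_v\rangle.$$
Its density relative to the base law is $1+h_\zeta$, with
$$T\|h_\zeta\|_\infty\le\eta:=8\varepsilon\lambda T^{5/2}/\sqrt N.$$
Since $N\ge T^{11}$, we have $\eta\le1/2$ and $N\eta^4\le C\varepsilon^4$. In particular, this is a valid law.

Fix $u\in[5T/8,7T/8)$. Then
$$\langle\psi_u,\psi_v\rangle=k(v-u),\qquad k(t)=\sum_b(1-|t|/b)_+,$$
where $b$ runs over the $\lambda$ lengths. Put $Z=\langle\zeta,\psi_u\rangle/\sqrt\lambda$, so that $\Delta_\zeta(u)=\varepsilon\lambda Z/\sqrt{NT}$.

Let $\zeta'$ be the reflection of $\zeta$ in the hyperplane orthogonal to $\psi_u$. The reflection preserves the prior and reverses the sign of $\Delta_\zeta(u)$. It therefore changes which arm is better in round $T-1-u$. The difference between the two instances is
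$$\Delta:=\Delta_\zeta-\Delta_{\zeta'}=\frac{2\varepsilon Z}{\sqrt{NT}}\;k(\cdot-u).$$

*Step 2: linearizing the likelihood.* Fix any deterministic adaptive strategy for one game. Let $\mathbb E_0$ denote expectation when both arms have the base law. The likelihood ratio of the observations under $\zeta$ is the conditional $\mathbb E_0$-mean of $\prod_s(1+h_\zeta(d_s))$, where $s$ runs over the pulls of arm 1. This product is at least $1/2$ and lies within $\eta^2$ of $1+\sum_sh_\zeta(d_s)$.

Let $h=h_\zeta-h_{\zeta'}$. Since $\mathrm{KL}\le\chi^2$, the divergence between the observations under $\zeta$ and $\zeta'$ is at most
$$4\,\mathbb E_0\Sigma^2+16\eta^4,\qquad\Sigma=\mathbb E_0\Big[\sum_sh(d_s)\Bigm|\text{observations}\Big].\tag{8}$$

The Doob decomposition of the centered variable $h(d)$ is
$$h(d)=\sum_{v\le\min\{d,T-1\}}\xi(v)\big(\mathbb I\{d=v\}-q\big),$$
where
$$\xi(v)=h(v)-\mathbb E_0[h(d)\mid d>v]=(1-q)^{-v}\Big[T\big(\Delta(v)-\Delta(v-1)\big)+\frac{\Delta(v)}{1-q}\Big].$$
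Note that $\xi(v)=0$ for $v\le T/2$.

We bound the operator norm of convolution with $\xi$. At frequency $\varphi$, put $a=|1-e^{\mathrm i\varphi}|$. The first difference of the tent $(1-|t|/b)_+$ has a Fourier transform of modulus
$$|1-e^{\mathrm ib\varphi}|^2/(ba)\le\min\{ba,\,4/(ba)\}.$$
These bounds sum to at most $8$ over dyadic $b$. Also $\|k\|_1\le T/4$. The factor $(1-q)^{-v}$ conjugates the convolution by a diagonal matrix of condition number at most $e$. Hence, for all $z\in\mathbb R^T$,
$$\|z*\xi\|^2\le C\varepsilon^2Z^2(T/N)\,\|z\|^2.\tag{9}$$

*Step 3: the information in one game.* Let $n_\tau$ be the number of pulls of arm 1 that are pending in round $\tau$, including a pull made in that round. Under the base law, the number $Y_\tau$ of arrivals is Binomial$(n_\tau,q)$. Given all observations, the arriving pulls form a uniformly random subset of the pending ones in each round. A pull in round $s\le\tau$ is thus pending in round $\tau$ with conditional probability
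$$z_\tau(s)=\prod_{s\le t<\tau}(1-Y_t/n_t).$$
Set $z_\tau(s)=0$ for all other $s$, and read $0/0$ as $0$. Then $\sum_sz_\tau(s)=n_\tau$.

The terms of the Doob decomposition that fall after the deadline have conditional mean zero. Therefore
$$\Sigma=\sum_{\tau<T}(Y_\tau/n_\tau-q)\,(z_\tau*\xi)(\tau).$$
This is a sum of martingale differences, with conditional variances at most $q\,(z_\tau*\xi)(\tau)^2/n_\tau$.

Only pairs with $s<T/2<\tau$ contribute. Let $z$ be $z_{T/2}$ restricted to $s<T/2$. On these $s$ we have $z_\tau=\sigma_\tau z$ for a scalar $\sigma_\tau\in[0,1]$. Moreover $n_\tau\ge\sigma_\tau\|z\|_1\ge\sigma_\tau\|z\|^2$. By (9), the conditional variances sum to at most
$$q\,\|z*\xi\|^2/\|z\|^2\le C\varepsilon^2Z^2/N.$$
This bounds $\mathbb E_0\Sigma^2$.

*Step 4: the regret.* Condition on the player's random seed and apply (8) to each game. By the chain rule, the divergence between the full histories under $\zeta$ and $\zeta'$ is at most $C(\varepsilon^2Z^2+\varepsilon^4)$. Choose $\varepsilon$ so that this is at most $1/2$ whenever $|Z|\le2$.

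The event $1\le|Z|\le2$ is invariant under the reflection and has prior probability at least $1/5$. On this event, Pinsker's inequality shows that the probabilities of pulling the worse arm in round $T-1-u$ of a given game, under $\zeta$ and under $\zeta'$, sum to at least $1/2$. That round therefore has average regret at least $\varepsilon\lambda/(20\sqrt{NT})$.

Every round has nonnegative regret. Summing over the $N$ games and the $T/4$ values of $u$ gives $\varepsilon\lambda\sqrt{NT}/80$. $\square$

In this setting with $N=B^{11}$, Theorems 2 and 3 place the multiplicative price of missing timestamps between $\Omega(\log B)$ and $O(\log^2B)$.

## VII. Conclusion

A single BD-MAB game forces linear regret, but repeated games can be learned with no assumption on the delays. The optimal policy depends on whole delay distributions, and no delay is ever observed. Even so, the leading term of the regret is the classical $\sqrt{KNB}$ up to logarithmic factors, and one such factor is unavoidable.

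Three questions remain open. The first is whether a polynomial-time algorithm attains the bound. The second is the exact power of the logarithm. The third is the dependence on $K$ when $N<KB$, where our upper and lower bounds for BD-MAB have additive terms $KB$ and $B$.
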